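# The Best Subgraph Can Keep the Outliers: The Worst-Case Error of Subgraph Search for Balanced, Separated Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

SubSearch estimates the connectivity matrix of a Stochastic Block Model with $n$ nodes, $K$ communities and $\gamma n$ corrupted nodes. It discards $\gamma n$ nodes so as to minimize the spectral norm of the residual of a block fit. We determine how accurate this method is when the minimization is exact. For balanced models with row separation $\rho$, with $\gamma n\ge K/\rho$ and $K\gamma$ below a small constant, we improve the published bound on the $\ell_1$ error from order $K^3/\sqrt n$ to $K^{5/2}\sqrt{\gamma/n}$. Our main result is a matching lower bound. It holds for a class of dense models with equal edge variances, under the further conditions $K\le n^{1/4}$ and $\gamma n\ge n^{\varepsilon}K/\rho$. An adversary who sees the graph can force every global minimizer to have an error of this order and to keep 99% of the outliers. In the same range, a different selection criterion has an error of smaller order, so the loss is due to the cost function.

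## 1 INTRODUCTION

The Stochastic Block Model (SBM) describes a network through a partition of its nodes into $K$ communities and a matrix $\Gamma$ of connection probabilities. If an adversary rewires a fraction $\gamma$ of the nodes, empirical block densities become unreliable estimates of $\Gamma$, even when the partition is known.

Martins Bianco, Keribin and Naulet (2025) address this problem with SubSearch. Their method looks for a set $S$ of $(1-\gamma)n$ nodes with a small cost $\|A_S-\hat Q(S)\|$, where $\hat Q(S)$ is a block-constant fit to the adjacency matrix $A_S$. It reports the block densities of $S$ and declares the other nodes to be outliers. Their error bound is at best of order $K^3/\sqrt n$ on dense graphs. They point out that its dependence on $\gamma$ is hard to make explicit, and they propose other search heuristics and a theory of the cost as future work.

We ask what a perfect search would achieve. It is easy to give an inaccurate subgraph a cost of order $\sqrt n$, but this says nothing about the subgraph of *least* cost. With $m=\gamma n$ outliers, the cost differences that we need to resolve are of order $m/\sqrt n$. For $m\ll n^{1/3}$ this is smaller than the random fluctuations of the cost itself, and the comparison has to hold against all competing subgraphs.

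We construct outliers that bias the estimate while adding almost nothing to the spectral norm. Discarding such an outlier gains less than discarding a well-chosen inlier. The minimizer therefore discards inliers.

**Our Contributions.** All results concern balanced communities with row separation $\rho>0$, in the range $K/\rho\le m\le cn/K$.

- Every fit of cost $O(\sqrt n)$ has error $O(K^{5/2}\sqrt{\gamma/n})$ (Theorem 3.1).
- This order is attained by every global minimizer on suitably corrupted dense SBMs with equal edge variances, when $K\le n^{1/4}$, $m\ge n^\varepsilon K/\rho$ and $K\gamma$ is small enough (Theorem 3.2). The minimizers also keep all but an arbitrarily small fraction of the outliers. Discarding up to ten times as many nodes does not help.
- In that range, choosing among low-cost fits by a second criterion gives an error of smaller order (Proposition 3.4). For fixed $K$ and $\Gamma$ and $\sqrt n$ outliers, the two errors are $\Theta(n^{-3/4})$ and $O(\sqrt{\log n}/n)$.

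### 1.1 Related Work

Acharya et al. (2022) introduced the spectral cost for $K=1$. They note that its minimizer may be suboptimal for small $\gamma$. They add a trimming stage that brings the corruption term down to $\gamma\sqrt{\log(1/\gamma)/n}$ on dense graphs, and they prove a minimax lower bound of order $\gamma/\sqrt n$. Chen et al. (2025) extend such guarantees to sparse graphs and all $\gamma<1/2$, using a condition on edges incident to small sets. Proposition 3.4 is a block version of that condition. We know of no earlier lower bound for the exact minimizer beyond the minimax one, even for $K=1$. Work on node-robust community detection, such as Liu and Moitra (2022) and Ding et al. (2023), measures the error on the labels instead.

That a second-moment certificate permits a bias of order $\sqrt\gamma$ is familiar from robust mean estimation (Steinhardt et al., 2018). Theorem 3.1 combines this idea with a misclassification argument in the style of Lei and Rinaldo (2015).

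The lower bound uses local laws for Wigner matrices and two further tools. One is the barrier method of Batson et al. (2012), which Ravichandran (2020) applied to principal submatrices. The other is the Gram–Schmidt walk of Bansal et al. (2019). We use its sharp analysis by Harshaw et al. (2024), together with their device of stacking the identity on the vectors to be balanced.

## 2 SETUP

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\|\cdot\|_1$ for the sum of absolute entries. A set in subscript denotes restriction. Vectors are extended by zero when needed. The positive constants $c,C$ may change between occurrences.

**Graphs.** The labels $z\in[K]^n$ are fixed and unknown, with membership matrix $Z$ and communities $\Omega_k$. We always assume balance:
$$n/(2K)\le|\Omega_k|\le 2n/K.$$
Let $\Gamma\in[0,1]^{K\times K}$ be symmetric and $Q=Z\Gamma Z^t$. The clean adjacency matrix $A_0$ is symmetric, with zero diagonal and independent Bernoulli$(Q_{ij})$ entries above it. Put $W=A_0-Q$. The *separation* is
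$$\rho=\min_{k\ne l}\frac1K\sum_{j=1}^K(\Gamma_{kj}-\Gamma_{lj})^2,$$
with $\rho=1$ if $K=1$. We assume $\rho>0$.

**Corruptions.** An adversary sees $(Z,A_0)$ and changes edges incident to a set $B$ of $m=\gamma n$ outliers, with no limit on computation. The result is $A$, and $F=[n]\setminus B$ is the set of inliers.

**Fits.** Fix a number $d$ of nodes to discard, known to the adversary, with $m\le d\le10m$. SubSearch uses $d=m$. A *fit* is a set $S$ of $n-d$ nodes with a partition into nonempty classes $S_1,\dots,S_K$. Let $\mathbf S$ be its membership matrix, and define
$$\hat\Gamma_{kl}=\frac{1}{|S_k||S_l|}\sum_{i\in S_k,\,j\in S_l}A_{ij},\qquad \hat Q(S)=\mathbf S\hat\Gamma\mathbf S^t,\qquad R=A_S-\hat Q(S).$$
The residual satisfies $\mathbf S^tR\,\mathbf S=0$. A node is *correctly labelled* if it lies in $S_k\cap\Omega_k$ for some $k$.

**Problem Statement.** Let
$$\operatorname{cost}(S)=\|R\|,\qquad \operatorname{err}(S)=\min_\pi\sum_{k,l}|\hat\Gamma_{\pi(k)\pi(l)}-\Gamma_{kl}|,$$
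where $\pi$ ranges over permutations. We seek the worst-case error of a fit of minimal cost.

## 3 MAIN RESULTS

All proofs are given in the supplementary material below.

### 3.1 Error Bound

**Theorem 3.1.** *There is an absolute constant $L_0$ such that, for every $L\ge L_0$, the following holds with $c,C$ depending only on $L$. Suppose $K/\rho\le m\le cn/K$. With probability at least $1-2e^{-m}$, for every corruption, the minimal cost is at most $L_0\sqrt n$, and every fit of cost at most $L\sqrt n$ satisfies*
$$\operatorname{err}(S)\le CK^{5/2}\sqrt{\gamma/n}.$$

The earlier bound contains the unknown overlap $\min_k|\Omega_k\cap S_k\cap F|$. Here a large overlap is deduced from the low cost and the separation.

### 3.2 Lower Bound for Exact Search

**Theorem 3.2.** *There is an absolute constant $c_1>0$ such that, for all $\varepsilon,\theta\in(0,1)$, the following holds for some $\alpha_0=\alpha_0(\varepsilon,\theta)>0$. Let $p\in[1/4,3/4]$. Suppose that $\Gamma_{kk}=p$ and $\Gamma_{kl}\in\{p,1-p\}$ for all $k,l$, and that*
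$$K\le n^{1/4},\qquad n^\varepsilon K/\rho\le m\le\alpha_0n/K.$$
*With probability at least $1-1/n$, there is a corruption of $m$ nodes for which every fit of minimal cost satisfies*
$$|S\cap B|\ge(1-\theta)m\qquad\text{and}\qquad \operatorname{err}(S)\ge c_1K^{5/2}\sqrt{\gamma/n}.\tag{1}$$
*More precisely, there is a correctly labelled fit $S^\star$ of cost $O(\sqrt n)$ such that (1) holds whenever*
$$\operatorname{cost}(S)\le\operatorname{cost}(S^\star)+c_1\theta\gamma\sqrt n.$$

The class includes Erdős–Rényi graphs with $p\in[1/4,3/4]$. It also includes the matrix $\Gamma_{11}=\Gamma_{22}=0.65$, $\Gamma_{12}=0.35$ on which SubSearch was tested. The theorem is asymptotic, however, and does not address the graph sizes and corruption levels of those experiments.

The proof rests on two estimates. First, even after an optimal choice of $j$ discarded inliers, discarding $d-j$ more lowers the norm by $c(d-j)/\sqrt n$, up to an error $o(m/\sqrt n)$. Second, $m$ biased rows with entries in $\{0,1\}$ can be attached to the best inlier subgraph while raising its norm by only $o(m/\sqrt n)$.

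**Clustering.** SubSearch obtains the partition of each subgraph from a clustering routine. The last part of Theorem 3.2 covers every routine that labels $S^\star$ correctly. For $K=1$ this is automatic. We also verify it for standard spectral clustering, meaning exact $K$-means on the $K$ lowest eigenvectors of the normalized Laplacian. Martins Bianco et al. describe a variant that skips the null eigenvalue, which we do not analyse separately.

**Corollary 3.3.** *In Theorem 3.2, fix $K\ge2$ and $p\in(1/2,3/4]$, let $\Gamma_{kl}=1-p$ for $k\neq l$, and allow $\alpha_0$ to depend also on $K,p$. If subgraphs are partitioned by standard spectral clustering, the corruption can be chosen so that every subgraph of minimal cost satisfies (1). The same holds if only connected subgraphs are searched.*

Slow annealing is designed to converge to these minimizers, so slower cooling does not remove the error.

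### 3.3 A Better Criterion

**Proposition 3.4.** *Under the assumptions of Theorem 3.1 with $L=L_0$, there is an exhaustive-search rule for choosing among the fits of cost at most $L_0\sqrt n$ with the following property. With probability at least $1-2e^{-m}-n^{-2}$, for every corruption,*
$$\operatorname{err}(S)\le CK^2\left(\frac{K+\sqrt{\log n}}{n}+\gamma\sqrt{\frac{\log(e/\gamma)}{n}}\right).$$

In the range of Theorem 3.2, this is $o(K^{5/2}\sqrt{\gamma/n})$ as $\gamma\to0$.

## 4 CONCLUSION

In the range studied, the worst-case error of exact spectral subgraph search is of order $K^{5/2}\sqrt{\gamma/n}$. The published guarantee can thus be improved by a factor of order $\sqrt{K/\gamma}$, and no further. At the optimum, almost all of the flagged nodes can be inliers. Better accuracy requires changing the criterion. Our adversary solves a combinatorial problem on the clean graph, and we leave open whether an oblivious adversary can do as much harm. Sparse graphs also remain open.

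---

# SUPPLEMENTARY MATERIAL

## A UPPER BOUNDS

Constants in this section may depend on $L$, except that $L_0$ is absolute.

A fixed $k\times k$ principal submatrix of $W$ has norm $O(\sqrt k)$ with probability at least $1-e^{-k}$ (Vershynin, 2018, Corollary 4.4.8). With probability at least $1-2e^{-m}$,
$$\|W\|\le L_0\sqrt n/2,\qquad \|Z^tWZ\|_{\mathrm F}\le Cn\sqrt{m/K}.\tag{2}$$
For the second bound, note that $\|Z\Theta Z^t\|_{\mathrm F}\le2n/K$ when $\|\Theta\|_{\mathrm F}=1$. Hoeffding's inequality and a $1/2$-net of $5^{K^2}$ matrices $\Theta$ give the bound $C(n/K)\sqrt{K^2+m}$. This absorbs the diagonal contribution, which is at most $2n/\sqrt K$. Finally, $K^2+m\le2Km$. We assume (2) from now on.

**Lemma A.1.** *Let $\operatorname{cost}(S)\le L\sqrt n$. Let $I\subset S$ satisfy $|I|\ge n-11m$ and $\|(A-Q)_I\|\le L\sqrt n$. After relabelling the classes, all but $r=128L^2K/\rho$ nodes of $I$ are correctly labelled.*

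*Proof.* The matrix $\hat Q(S)_I-Q_I$ has rank at most $2K$ and norm at most $2L\sqrt n$. Its squared Frobenius norm is therefore at most $8KL^2n$. Call a node good if its row has norm less than $\sqrt{\rho n}/4$. At most $r$ nodes are not good.

For $c$ small, each community has at least $n/(4K)>r$ nodes in $I$. Rows of $Q_I$ from different communities are then at distance at least $\sqrt{\rho n}/2$. Nodes in one class have equal rows in $\hat Q(S)$, so the good nodes of a class belong to a single community. Every community contains a good node. This matches the $K$ classes bijectively with the communities. ∎

**Proof of Theorem 3.1.** For a correctly labelled fit, $R=(A-Q)_S-\Pi(A-Q)_S\Pi$, where $\Pi$ projects onto the column space of $\mathbf S$. Hence
$$\operatorname{cost}(S)\le2\|(A-Q)_S\|.\tag{3}$$
Taking $S\subset F$ bounds the minimal cost.

Now let $\operatorname{cost}(S)\le L\sqrt n$. Take any relabelling under which at most $r$ inliers of $S$ are mislabelled. One exists by Lemma A.1 with $I=S\cap F$. Let $U$ be the set of correctly labelled inliers. Then $|U|\ge n-\Lambda m$, where $\Lambda=11+128L^2$. The diagonal matrix $D_U=Z_U^tZ_U$ has entries at least $n/(4K)$, and
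$$D_U(\hat\Gamma-\Gamma)D_U=Z_U^tW_UZ_U-Z_U^tR_UZ_U.\tag{4}$$

Both $Z$ and $\mathbf S$ have norm at most $\sqrt{3n/K}$. Setting their rows outside $U$ to zero changes them by at most $\sqrt{\Lambda m}$ in Frobenius norm. The two terms on the right of (4) therefore differ from $Z^tWZ$ and from $\mathbf S^tR\,\mathbf S=0$ by at most $Cn\sqrt{m/K}$ in Frobenius norm. By (2),
$$\|\hat\Gamma-\Gamma\|_{\mathrm F}\le CK^{3/2}\sqrt m/n.\tag{5}$$
The result follows from $\|\cdot\|_1\le K\|\cdot\|_{\mathrm F}$. ∎

**Lemma A.2.** *Let $w=n(K+\sqrt{\log n})+m\sqrt{n\log(e/\gamma)}$. For fixed $\Lambda$, with probability at least $1-n^{-2}$, every $U$ with $|U|\ge n-\Lambda m$ satisfies $\|Z_U^tW_UZ_U\|_1\le C_\Lambda w$.*

*Proof.* The norm is a maximum of $2^{K^2}$ signed sums of entries of $W_U$. The diagonal contributes at most $n$. Write each remaining sum as a sum over all pairs minus a sum over the pairs meeting $[n]\setminus U$.

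By Hoeffding's inequality and a union bound, the sums of the first kind are at most $Cn\sqrt{K^2+\log n}$ in absolute value. Those of the second kind have at most $2\Lambda mn$ terms, and there are at most $\exp(C_\Lambda m\log(e/\gamma))$ sets $U$. They are thus bounded by $C_\Lambda\sqrt{mn(K^2+m\log(e/\gamma)+\log n)}$. Both bounds are $O(w)$. ∎

**Proof of Proposition 3.4.** Let $\Lambda=11+128L_0^2$. Among the fits of cost at most $L_0\sqrt n$, minimize
$$\max\{\|\mathbf S_U^tR_U\mathbf S_U\|_1:\ U\subset S,\ |U|\ge n-\Lambda m\}.$$
For a correctly labelled fit inside $F$, we have $D_S(\hat\Gamma-\Gamma)D_S=Z_S^tW_SZ_S$ and $D_U\le D_S$. By (4) and Lemma A.2, its criterion is at most $Cw$. The same bound then holds for the selected fit. Applying (4) to that fit gives $(n/4K)^2\|\hat\Gamma-\Gamma\|_1\le Cw$. ∎

## B LOWER BOUND

Put $\alpha=K\gamma$. Here constants are absolute, and $o(\cdot)$ refers to $\alpha\to0$, uniformly for fixed $\varepsilon,\theta$. This limit forces $n\to\infty$, because $\alpha\ge1/n$. Define
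$$\eta_0=Kn^{-1+\varepsilon/2},\qquad \eta=\gamma^{5/4}+\eta_0,\qquad \Delta=C_0\gamma\alpha^{-1/8},\qquad \delta=\gamma\alpha^{-1/4},$$
where $C_0\ge1$ is fixed in Lemma B.1. From $m\ge Kn^\varepsilon$ and $\alpha\ge\gamma$, we get
$$\eta=o(\gamma),\qquad \gamma\le\Delta=o(\delta),\qquad \Delta^{3/2}+\delta^2=o(\eta),\qquad \sqrt\alpha\,\Delta=o(\gamma).$$

Choose $B$ before sampling the edges, with $\lfloor m/K\rfloor$ or $\lceil m/K\rceil$ nodes in each community. Set
$$N=n-m,\qquad s=\sqrt{p(1-p)N},\qquad M=W_F/s,\qquad u_0=\|M\|+\eta_0.$$
Let $\mathcal L\subset\mathbb R^F$ be the space of vectors that are constant on communities. Statements containing $\pm$ or $\mp$ are asserted for both signs.

### B.1 The Clean Spectrum

Each matrix $V=\pm(M+(p/s)I)$ is a Wigner matrix with zero diagonal, off-diagonal variance $1/N$, and entries of size $O(N^{-1/2})$. We use two known results. For any fixed $\omega',D>0$ and large $N$, each holds with probability at least $1-N^{-D}$.

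*Isotropic law* (He et al., 2018, Theorem 1.9, with zero expectation). For deterministic unit vectors $x,y$ and $N^{-2/3}\le t\le1$,
$$|x^t(2+\mathrm it-V)^{-1}y-g(t)\,x^ty|\le N^{\omega'-1/2}t^{-1/4}.$$
Here $g(t)$ is the integral of $(2+\mathrm it-\lambda)^{-1}$ against the semicircle law, so $|g(t)-1|\le C\sqrt t$.

*Rigidity* (Erdős et al., 2012; in the form of Benaych-Georges and Knowles, 2018, Theorem 2.9). The eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ of $V$ are within $N^{\omega'-2/3}$ of deterministic locations $\bar\lambda_j$ with $2-\bar\lambda_j\asymp(j/N)^{2/3}$.

**Lemma B.1.** *With probability at least $1-n^{-2}$, we have $\|M\|=2+o(1)$ and:*

*(a) $x^t(u_0\mp M)^{-1}x\le(1+o(1))\|x\|^2$ for all coordinate vectors $x$ and all $x\in\mathcal L$;*

*(b) $M$ has at most $Cn\eta$ eigenvalues of modulus at least $u_0-2\Delta$;*

*(c) $\|M_T\|\ge u_0-\Delta$ for every $T\subset F$ with $|F\setminus T|\le10m$.*

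*Proof.* Let $\omega=\varepsilon/100$, $\kappa=n^{-2/3+\omega}$, $t_1=n^{-2/3+2\omega}$ and $t_2=n^{-1/2}$. Use the two results with $\omega'=\omega/2$. They give $|\lambda_1-2|\le\kappa$ and
$$|x^t(2+\mathrm it-V)^{-1}y-x^ty|\le C\sqrt t,\qquad t\in\{\kappa,t_1,t_2\},\tag{6}$$
for all $x,y$ among the coordinate vectors and a fixed orthonormal basis of $\mathcal L$.

Let $P_t$ be the spectral projector of $V$ for $[2-t,2+t]$. Taking imaginary parts in (6) gives
$$(P_t)_{ii}\le Ct^{3/2},\qquad x^tP_tx\le CKt^{3/2}\quad\text{for unit }x\in\mathcal L,\tag{7}$$
where the second bound follows by summing over the basis.

(a) We have $u_0\mp M\succeq\lambda_1+\eta_0-V$. For $\lambda<2-t_1$, the relation $\kappa=o(t_1)$ gives
$$(\lambda_1+\eta_0-\lambda)^{-1}\le(1+o(1))\operatorname{Re}(2+\mathrm i\kappa-\lambda)^{-1}.$$
Treating the other eigenvalues separately, for unit $x$ as in (a),
$$x^t(u_0\mp M)^{-1}x\le(1+o(1))\operatorname{Re}x^t(2+\mathrm i\kappa-V)^{-1}x+\Big(\frac2\kappa+\frac1{\eta_0}\Big)x^tP_{t_1}x.$$
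The real part is $1+O(K\sqrt\kappa)=1+o(1)$, since $K\le n^{1/4}$. By (7), the last term is $O(Kn^{-1/3+2\omega}+n^{3\omega-\varepsilon/2})=o(1)$.

(b) These eigenvalues lie within $2\Delta$ of an end of the spectrum. By rigidity, their number is at most $Cn(\Delta+\kappa)^{3/2}\le Cn\eta$.

(c) Replacing $M$ by $-M$ if necessary, assume that $\|M\|$ is its top eigenvalue. Let $J=F\setminus T$. We claim that some unit eigenvector $v$ satisfies
$$v^t(u_0-M)v\le3\gamma,\qquad \|v_J\|^2\le C\gamma\alpha^{-1/8}.$$

If $\gamma\le n^{-1/2}$, take the top eigenvector. By (7) at $t_1$, we have $\|v_J\|^2\le C\gamma n^{3\omega}$. Moreover $n^{3\omega}\le n^{1/32}\le\alpha^{-1/8}$.

If $\gamma>n^{-1/2}$, consider the eigenvectors in the range of $P_{t_2}$. There are at least $cnt_2^{3/2}$ of them, and their total squared mass on $J$ is at most $Cmt_2^{3/2}$. One of them has $\|v_J\|^2\le C\gamma$. Its eigenvalue is within $2t_2\le2\gamma$ of the top. This proves the claim.

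Since $0\preceq u_0-M\preceq2u_0$, we obtain $v_T^t(u_0-M)v_T\le6\gamma+4u_0\|v_J\|^2$. As $\|v_T\|^2\ge1/2$, part (c) follows for $C_0$ large enough. ∎

Fix a clean graph satisfying Lemma B.1, inequality (2), Lemma A.2 with $\Lambda=11$, and $\|W_B\|\le C\sqrt m$. These events fail with total probability $o(1/n)$. We record two consequences.

First, for positive definite $G$ we have $x^tG^{-1}x=\max_v(2x^tv-v^tGv)$. Restricting the support of $v$ to $T\subset F$ gives
$$x_T^t(u_0\mp M_T)^{-1}x_T\le x^t(u_0\mp M)^{-1}x.\tag{8}$$

Second, let $x$ be the projection of $v_F$ onto $\mathcal L$. Cauchy–Schwarz and part (a) give
$$\|x\|^4=(x^tv_F)^2\le2\|x\|^2\,v_F^t(u_0\mp M)v_F.$$
Also $\|Z^tv\|^2\le(4n/K)(\|x\|^2+\|v_B\|^2)$. Thus any $\hat\Gamma$ satisfying (5) obeys
$$\frac{|v^tZ(\hat\Gamma-\Gamma)Z^tv|}{s}\le C\sqrt\alpha\,\big(v_F^t(u_0\mp M)v_F+\|v_B\|^2\big)\qquad(v\in\mathbb R^n).\tag{9}$$
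This controls the effect of replacing $\Gamma$ by its estimate in the cost.

### B.2 Discarding Inliers Lowers the Norm

Let $\mu_j=\min\{\|M_T\|:T\subset F,\ |F\setminus T|=j\}$.

**Lemma B.2.** *For $0\le j\le d$, we have $\mu_d\le\mu_j+\eta-c(d-j)/n$.*

*Proof.* For $u>\|M_T\|$, put
$$\Phi_T(u)=\operatorname{tr}(u-M_T)^{-1}+\operatorname{tr}(u+M_T)^{-1}.$$
Start with $T$ attaining $\mu_j$ and with $u=\mu_j+\eta\ge u_0-\Delta$.

An eigenvalue with $|\lambda|<u_0-2\Delta$ satisfies $u\mp\lambda\ge(u_0\mp\lambda)/2$. Such eigenvalues contribute at most $2\Phi_T(u_0)\le5n$, by (8) and Lemma B.1(a). By interlacing and Lemma B.1(b), there are at most $Cn\eta$ others, each contributing at most $2/\eta$. Hence $\Phi_T(u)\le\phi$, where $\phi=Cn$.

We show that whenever $\Phi_T(u)\le\phi$, one deletion lets us lower $u$ to $u'=u-1/(2\phi)$ while preserving this inequality. Every eigenvalue has $u\mp\lambda\ge1/\phi$. Therefore $G_\pm=(u'\mp M_T)^{-1}$ is positive definite and $\Phi_T(u')\le2\phi$. With $\Psi=\operatorname{tr}(G_+^2+G_-^2)$, convexity gives
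$$\Phi_T(u')\le\Phi_T(u)+\Psi/(2\phi).$$
By the Schur complement formula, deleting node $i$ lowers $\Phi_T(u')$ by
$$\frac{(G_+^2)_{ii}}{(G_+)_{ii}}+\frac{(G_-^2)_{ii}}{(G_-)_{ii}}\ \ge\ \frac{(G_+^2+G_-^2)_{ii}}{(G_++G_-)_{ii}}.$$
For some $i$, this ratio is at least $\Psi/\Phi_T(u')\ge\Psi/(2\phi)$. Repeating the step $d-j$ times proves the lemma. ∎

### B.3 Attaching Outliers at Almost No Cost

Call a random vector $\xi$ *$\tau$-subgaussian* if $\mathbb E e^{x^t\xi}\le e^{\tau^2\|x\|^2/2}$ for all $x$. We need two facts.

*Rounding.* For vectors $g_j$ of norm at most one, there are random signs $\chi_j$ such that $\sum_j\chi_jg_j$ is 1-subgaussian (Harshaw et al., 2024). It follows that for every $q\in[0,1]^T$ there is a random $a\in\{0,1\}^T$ such that
$$\sum_j(a_j-q_j)g_j\quad\text{is }3^{-1/2}\text{-subgaussian}.\tag{10}$$
To see this for dyadic $q$, round one binary digit at a time, starting from the last, as in Lovász et al. (1986). At digit $k$, move the coordinates that are odd multiples of $2^{-k}$ by $2^{-k}\chi_j$, with fresh signs for those coordinates. The conditional moment generating functions multiply, and $\sum_{k\ge1}4^{-k}=1/3$. General $q$ follows by compactness.

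*Matrix norms.* If $\Xi$ has $m$ independent $\tau$-subgaussian rows and $\Sigma\succeq0$ is fixed, then with probability at least $1-e^{-m}$,
$$\|\Xi\Sigma^{1/2}\|\le1.01\,\tau\big(\sqrt{\operatorname{tr}\Sigma}+C\sqrt{m\|\Sigma\|}\big).\tag{11}$$
Indeed, $\Xi^tx$ is $\tau$-subgaussian for each unit $x$. By Hsu et al. (2012), the norm $\|\Sigma^{1/2}\Xi^tx\|$ exceeds $\tau(\sqrt{\operatorname{tr}\Sigma}+\sqrt{2t\|\Sigma\|})$ with probability at most $e^{-t}$. Take $t=Cm$ and a $1/101$-net.

Let $H$ be the leading $K\times K$ block of a Sylvester–Hadamard matrix of order less than $2K$. It is a symmetric sign matrix with $\|H\|\le\sqrt{2K}$. Define
$$\langle X\rangle_{I,J}=\sum_{i\in I,\,j\in J}H_{z_iz_j}X_{ij},\qquad b=n\sqrt{Km}.$$
From now on, $T$ attains $\mu_d$, and $S^\star=T\cup B$ carries the true labels.

**Lemma B.3.** *The edges between $B$ and $T$ can be changed so that*
$$\|A-Q\|\le C\sqrt n,\qquad \operatorname{cost}(S^\star)\le s(\mu_d+o(\gamma)),\qquad \langle A-Q\rangle_{B,T}\ge b/500.$$

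*Proof.* **Step 1: the rows.** Let $P$ be the spectral projector of $M_T$ for $|\lambda|\ge u_0-\delta$. Then
$$P\preceq\delta\big[(u_0-M_T)^{-1}+(u_0+M_T)^{-1}\big].$$
By (8) and Lemma B.1(a),
$$P_{jj}\le3\delta,\qquad \|Px_T\|^2\le3\delta\|x\|^2\quad(x\in\mathcal L).\tag{12}$$

Put $\beta=\sqrt{K/m}/400=o(1)$. Let $Y$ be the $B\times F$ matrix with entries $\beta H_{z_iz_j}$. Its rows lie in $\mathcal L$, and
$$\|Y\|\le\beta\sqrt{2m/K}\,\sqrt{2K}\,\sqrt{2n/K}=\sqrt{8n}/400.$$
Let $\tilde Y$ be its restriction to the columns in $T$, with rows $y_i$. By (12),
$$\|Py_i\|_\infty\le\sqrt{3\delta}\,\|Py_i\|\le3\delta\beta\sqrt n\le\alpha^{1/4}.$$
Hence $q_i=(Q_{ij})_{j\in T}+(I-P)y_i$ lies in $[0,1]^T$.

Round each $q_i$ independently by (10), using the vectors
$$g_j=\big(\sqrt{0.99}\,e_j,\ (300\delta)^{-1/2}Pe_j\big),$$
which have norm at most one by (12). The outcome $a_i$ gives the edges from $i$ to $T$. The error $\xi_i=a_i-q_i$ is $2.97^{-1/2}$-subgaussian, and $P\xi_i$ is $10\sqrt\delta$-subgaussian. If $\Xi$ has rows $\xi_i$, then
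$$X:=(A-Q)_{B\times T}=\Xi+\tilde Y(I-P).$$

With probability at least $0.99$, subgaussianity and (12) give
$$\langle X\rangle_{B,T}=\frac1\beta\sum_{i\in B}\big(y_i^t\xi_i+\|(I-P)y_i\|^2\big)\ge\beta m(|T|-3\delta n)-C\sqrt{mn}\ge\frac b{500}.$$

**Step 2: the norm with the true centring.** Put $u=\mu_d+\eta$ and $G_\pm=(u\mp M_T)^{-1}$. On the range of $P$, inequality (11) applied to $\Xi P$ gives
$$\|XPG_\pm^{1/2}\|^2\le\frac{\|\Xi P\|^2}{\eta}\le\frac{C\delta(\delta n+m)}{\eta}=o(n).$$

For the complement, let $\Sigma_\pm=G_\pm(I-P)$. Since $u\ge u_0-\Delta$ and $\Delta=o(\delta)$,
$$\Sigma_\pm\preceq(1+o(1))(u_0\mp M_T)^{-1},\qquad \|\Sigma_\pm\|\le2/\delta.$$
Thus $\operatorname{tr}\Sigma_\pm\le(1+o(1))N$ and $m\|\Sigma_\pm\|=o(n)$. As $s^2\ge3N/16$, inequality (11) yields $\|\Xi\Sigma_\pm^{1/2}\|\le1.36s$. By (8) and Lemma B.1(a),
$$\|\tilde Y\Sigma_\pm^{1/2}\|\le(1+o(1))\|Y\|\le0.017s.$$
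Fix a realization in which all these events hold. Then $\|XG_\pm^{1/2}\|\le1.38s$.

Let $M^\star=(A-Q)_{S^\star}/s$. For a unit vector $v=(v_T,v_B)$, put $h=v_T^t(u\mp M_T)v_T$. Since $u-\|W_B\|/s=2+o(1)$ and $1.38^2<1.95$,
$$v^t(u\mp M^\star)v\ \ge\ h-2(1.38)\sqrt h\,\|v_B\|+1.95\|v_B\|^2\ \ge\ c\,(h+\|v_B\|^2).\tag{13}$$
In particular $\|M^\star\|\le u$, so $\|X\|\le C\sqrt n$. Together with (2), this gives $\|A-Q\|\le C\sqrt n$.

**Step 3: the fitted centring.** By (3), the cost of $S^\star$ is $O(\sqrt n)$, so (5) and (9) apply. We also have $v_T^t(u_0\mp M)v_T\le h+\Delta$. By (13), the residual of $S^\star$ satisfies
$$\pm v^tRv/s\le u-c(h+\|v_B\|^2)+C\sqrt\alpha\,(h+\Delta+\|v_B\|^2)\le u+C\sqrt\alpha\,\Delta.$$
The last expression is $\mu_d+o(\gamma)$. ∎

### B.4 Proof of Theorem 3.2

It suffices to treat $\theta\le\theta_0$ for a small absolute constant $\theta_0$. The general case follows by replacing $\theta$ with $\theta\theta_0$ and reducing $c_1$.

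Use the corruption of Lemma B.3. Let $S$ be any fit with
$$\operatorname{cost}(S)\le\operatorname{cost}(S^\star)+c_1\theta\gamma\sqrt n.$$
Both this cost and $\|A-Q\|$ are at most $L\sqrt n$ for an absolute $L$. Apply Lemma A.1 with $I=S$, and let $U$ be the set of all correctly labelled nodes of $S$. Then $|S\setminus U|\le r=o(m)$, and (5) holds for this labelling.

**The outliers are kept.** Suppose that $S$ omits more than $\theta m$ outliers. It then omits fewer than $d-\theta m$ inliers. Hence $T'=U\cap F$ satisfies
$$j:=|F\setminus T'|\le d-\theta m/2.$$
Test $R$ on a unit eigenvector of $M_{T'}$ whose eigenvalue has the largest modulus. Inequality (9), Lemma B.1(c) and Lemma B.2 give
$$\frac{\operatorname{cost}(S)}s\ge\|M_{T'}\|-C\sqrt\alpha\,\Delta\ge\mu_j-o(\gamma)\ge\mu_d+c\theta\gamma-o(\gamma).$$
For small $c_1$ and $\alpha_0$, this contradicts Lemma B.3. Therefore $|S\cap B|\ge(1-\theta)m$.

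**The estimate is biased.** The matrix $(H_{z_iz_j})_{I\times J}$ has rank at most $K$, so its nuclear norm is at most $\sqrt{K|I||J|}$. For any matrix $E$, therefore,
$$|\langle E\rangle_{I,J}|\le\|E\|\sqrt{K|I||J|}.\tag{14}$$
This also holds with the fitted labels in place of $z$. With those labels, the signed sum of $R$ over $S\times S$ is zero. Removing the rows and columns in $S\setminus U$ gives
$$|\langle R\rangle_{U,U}|\le Cn\sqrt{Kr}=o(b).$$

Since $w=o(b)$, Lemma A.2 shows that $\langle W\rangle_{I,I}=o(b)$ for $I=U,T,S^\star$. By (14), $\langle W\rangle_{B,B}=o(b)$. Expanding the sum over $S^\star=T\cup B$ then gives $\langle W\rangle_{B,T}=o(b)$.

We have $|B\setminus U|\le2\theta m$, $|T\setminus U|\le11m$ and $\|A-A_0\|\le C\sqrt n$. Using (14) again,
$$\begin{aligned}
\langle A-Q\rangle_{U,U}&=\langle W\rangle_{U,U}+2\langle A-A_0\rangle_{U\cap B,\,U\cap T}\\
&\ge2\langle A-Q\rangle_{B,T}-C(\sqrt\theta+\sqrt\gamma)\,b-o(b)\ \ge\ b/500,
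\end{aligned}$$
provided $\theta_0$ is small enough. Since $(A-Q)_U-R_U=Z_U(\hat\Gamma-\Gamma)Z_U^t$, it follows that
$$(2n/K)^2\|\hat\Gamma-\Gamma\|_1\ge\langle A-Q\rangle_{U,U}-\langle R\rangle_{U,U}\ge b/1000.$$
Thus $\|\hat\Gamma-\Gamma\|_1\ge K^{5/2}\sqrt{\gamma/n}/4000$.

It remains to consider other labellings when $K\ge2$. By (5), each entry of $\hat\Gamma-\Gamma$ has modulus at most
$$C\alpha\sqrt{K/m}\le C\alpha\sqrt\rho\le C\alpha|2p-1|.$$
Each $\hat\Gamma_{kl}$ is therefore closer to $\Gamma_{kl}$ than to the other element of $\{p,1-p\}$. No permutation can reduce the error. ∎

### B.5 Proof of Corollary 3.3

Constants now depend on $K$ and $p$. By Hoeffding's inequality, we may add the event that every row of $W$ has sum $O(\sqrt{n\log n})$ over each community. By subgaussianity, we may require the same of every $\xi_i$ in Lemma B.3. Since $\|(I-P)y_i\|_\infty=o(1)$ and $d=o(n)$,
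$$\sum_{j\in S^\star\cap\Omega_l}(A-Q)_{ij}=o(n)\qquad\text{for all }i\in S^\star,\ l\in[K].\tag{15}$$

Let $\bar A$ and $\bar Q$ be the symmetric normalizations of $A_{S^\star}$ and $Q_{S^\star}$ by their own row sums. By (15) and Lemma B.3, $\|\bar A-\bar Q\|=o(1)$. The matrix $\bar Q$ is positive semidefinite, and its range consists of the community-constant vectors. Its $K$ nonzero eigenvalues are at least $c$. Its entries are at least $c/n$, so its second eigenvalue is at most $1-c$. In particular, the second eigenvalue of $\bar A$ is less than one, and $S^\star$ is connected.

Let $E$ contain the top $K$ eigenvectors of $\bar A$, with diagonal eigenvalue matrix $\Theta$. By the Davis–Kahan theorem, $\|E-E_0\|=o(1)$ for some orthonormal basis $E_0$ of the range of $\bar Q$. Rows of $\bar A$ have norm $O(n^{-1/2})$. Together with (15), this shows that $E=\bar AE\Theta^{-1}$ agrees with $\bar QE_0\Theta^{-1}$ up to $o(n^{-1/2})$ in every row.

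The matrix $\bar QE_0\Theta^{-1}-E_0$ is community-constant and has norm $o(1)$, so its rows are also $o(n^{-1/2})$. Every row of $E$ is thus within $o(n^{-1/2})$ of the corresponding row of $E_0$.

The rows of $E_0$ take $K$ values, at mutual distance at least $cn^{-1/2}$. The true partition has $K$-means objective $o(1)$. An optimal solution must therefore have a centre within $o(n^{-1/2})$ of each of these values, and so it returns the true partition. Hence $S^\star$ is among the fits searched, and Theorem 3.2 applies to every minimizer. ∎
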